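\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}
\newtheorem{example}[theo]{Example}
\newcommand{\RR}{\mathbb R}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fid}{\mathfrak i}
\newcommand{\so}{\mathfrak{so}}

\title{Exact Feedback Linearization in Law\\ of Stochastic Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth control-affine It\^o systems with any number of independent inputs and any number of noises, the noise not depending on the control. We ask when a local change of coordinates and a regular feedback give a linear system with additive noise that is controllable by the control and the noise together. Sl\'ade\v cek reduced this question to a Stratonovich problem which, for one input and one noise, he expressed by partial differential equations.

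We first replace these equations by finitely many bracket and rank conditions. The main result then solves the wider problem of linearization \emph{in law}, where only the covariance of the noise has to become constant. The covariance may be degenerate. The necessary and sufficient conditions are constant rank and involutivity of the noise distribution, a controllability rank condition, regularity of a finite linear elimination, and a curvature condition. They involve only differentiation and linear algebra.

If nothing is required of the noise, we show that no criterion of this kind exists for smooth multi-input systems. A crane swinging in space serves as an example.

\medskip
\noindent\textbf{Keywords:} feedback linearization, degenerate diffusion, correcting term, affine connection, curvature.\\
\textbf{MSC:} 93B18, 93E03, 60H10.
\end{abstract}

\tableofcontents

\section{Introduction}

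Finitely many Lie brackets decide whether a deterministic system can be made linear and controllable by a state transformation and a feedback (SFB linearization) \cite{JR,HSM}. Sl\'ade\v cek \cite{S} studied the same question for systems driven by Brownian motion. His main theorem \cite[Section 4.3]{S} says that an It\^o system can be made linear with additive noise exactly when an associated Stratonovich system can. The Stratonovich problem is treated there for one input and one noise. To settle it one must find all solutions of a system of partial differential equations and search among them.

We improve this theorem in two steps. Theorem~\ref{th:path} gives a bracket criterion for any numbers of inputs and noises. Theorem~\ref{th:law}, the main result, characterizes the strictly larger class of systems whose transformed state has the \emph{law} of a linear system. The reduction of \cite{S} fails for this class, because systems with the same law may have different Stratonovich drifts. Proposition~\ref{pr:lewy} shows that, for smooth multi-input systems, criteria of this kind cease to exist when the requirement on the noise is dropped.

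\subsection{Dynamical Systems}

An It\^o system $\Theta=(f,g,\sigma,U,x_0)$ stands for the equation
\[
dx=\bigl(f(x)+g(x)u\bigr)\,dt+\sigma(x)\,dw
\]
on a neighborhood $U$ of $x_0\in\RR^n$. The columns $g_1,\dots,g_m$ of $g$ are pointwise independent, and $m=0$ is allowed. The columns $\sigma_1,\dots,\sigma_k$ of $\sigma$ are arbitrary. All objects are $C^\infty$. All statements are local, and $U$ is shrunk without notice. We write
\[
G=\operatorname{im}g,\qquad a=\sigma\sigma^T,\qquad D=\operatorname{im}\sigma=\operatorname{im}a,\qquad
L=\sum f_i\partial_i+\tfrac12\sum a_{ij}\partial_i\partial_j .
\]
Vector fields act on functions as derivations. The first two derivatives of a map $F$ are denoted by $\partial F$ and $\partial^2F$.

\subsection{Transformations}

Let $z$ be a chart with $z(x_0)=0$, and let $u=\alpha(x)+\beta(x)v$ be a feedback with $\beta$ invertible. By It\^o's formula the transformed system has coefficients
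\begin{equation}\label{eq:ito}
\tilde f=Lz+(\partial z)g\alpha,\qquad \tilde g=(\partial z)g\beta,\qquad \tilde\sigma=(\partial z)\sigma .
\end{equation}
The distributions $G$ and $D$, the tensor $a$ and the operator $L$ do not depend on the chart.

\subsection{Linearity}

\begin{defn}
Suppose that a transformation \eqref{eq:ito} gives $\tilde f=Az+c$ and $\tilde g=B$ with constant $A,B,c$. The system is
\begin{enumerate}
\item[(i)] \textbf{$g\sigma$-linearizable} if this can be done with $\tilde\sigma=S$ constant and the pair $(A,[B\ S])$ controllable;
\item[(ii)] \textbf{$g\sigma$-linearizable in law} if this can be done with $\tilde\sigma\tilde\sigma^T$ constant and $(A,[B\ S])$ controllable, where $S=\tilde\sigma(0)$;
\item[(iii)] \textbf{$g$-linearizable} if this can be done with $(A,B)$ controllable.
\end{enumerate}
\end{defn}

Notions (i) and (iii) come from \cite{S}. There $c=0$, and $(A,B)$ is required to be controllable in (i) as well. Remark~\ref{rem:norm} says when these stronger requirements can be met.

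\subsection{Computational Issues}

The conditions of Theorems~\ref{th:path} and~\ref{th:law} are identities and rank conditions on finitely many derivatives of $f,g,\sigma$. No differential equation has to be solved to test them. When they hold, the proofs construct the chart by integrating ordinary differential equations.

\subsection{Applications}

In case (ii) the rows of $\tilde\sigma$ have a constant Gram matrix. Hence $\tilde\sigma(z)=SR(z)$ with $R$ smooth and orthogonal. By L\'evy's theorem $\tilde w=\int R(z)\,dw$ is a Brownian motion, and until the state leaves $U$ we have exactly
\[
dz=(Az+c+Bv)\,dt+S\,d\tilde w .
\]
So (ii) is as useful as (i) for any design in which the controller and the cost involve the state and the control but not $w$ itself.

\subsection{Previous Work}

Besides \cite{S}, the closest work is that of Pan, who gave geometric conditions for feedback complete linearization \cite{Pan1} and found the invariance rule behind the reduction to Stratonovich form \cite{Pan2}. We rely here on the accounts of these papers in \cite{S,MS}. Their transformations leave the Brownian motion fixed. Theorem~\ref{th:path} may overlap with \cite{Pan1} when $(A,B)$ is controllable, and we claim no priority for that case. For $\sigma=0$ it is the theorem of \cite{JR,HSM}. For $m=0$ it is the state space linearization theorem going back to Krener \cite{K}.

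Commuting dispersion fields also appear in A\"\i t-Sahalia's test for reducing a diffusion to unit volatility \cite{AS}. Cohen de Lara and L\'evine \cite{CL} linearize by a change of probability measure. Mellone and Scarciotti \cite{MS} cancel the noise by feeding it back. These two problems differ from ours.

State-dependent rotations of the noise are used as transformations of stochastic equations in \cite{DMU}. For invertible $a$ it is classical that the Laplace--Beltrami operator gives a drift that is invariant under them, whereas the Stratonovich drift is not; see \cite{P}. In that case there is a distinguished connection, and Riemann's flatness theorem decides whether $a$ can be made constant.

For degenerate $a$ there is in general no distinguished connection, and this is the main difficulty below. We select connections by the zero dynamics algorithm of nonlinear control \cite[Chapter 6]{I}, applied to Christoffel symbols, and then analyze the freedom that remains. We know of no earlier criterion for linearization in law in this generality.

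\section{Deterministic Case}

\subsection{Useful Relations}

Let $F$ be a vector field and $\cY$ a finite-dimensional real vector space of vector fields. For $j\ge0$ put
\begin{gather*}
G_j=\spn\{\ad_F^ig_l:\ 0\le i<j,\ 1\le l\le m\},\\
\cY_j=\spn_\RR\{\ad_F^iY:\ 0\le i\le j,\ Y\in\cY\},\qquad H_j(x)=G_j(x)+\cY_j(x).
\end{gather*}
Thus $G_0=0$ and $G_1=G$. The $G_j$ and $H_j$ are distributions, while $\cY_j$ contains only combinations with \emph{constant} coefficients.

A chart $z$ is \textbf{adapted} to $(F,G)$ if in it $G$ is a constant subspace and $F\equiv Az+c \pmod G$ with constant $A,c$. If the fields of $\cY$ are constant in an adapted chart, induction gives
\begin{equation}\label{eq:lin}
G_j=G+AG+\dots+A^{j-1}G,\qquad \ad_F^iY\equiv(-A)^iY\pmod{G_i}\quad(Y\in\cY).
\end{equation}

\subsection{SFB Linearization with Prescribed Constant Fields}

\begin{prop}\label{pr:det}
Let $N\ge n$ and $H_N(x_0)=\RR^n$. There is an adapted chart in which all fields of $\cY$ are constant if and only if, for $0\le j\le N$,
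\begin{enumerate}
\item[(a)] $G_j$ has constant rank and is involutive;
\item[(b)] $[\cY_j,G_j]\subset G_j$ and $[\cY_j,\cY_j]\subset G_j$;
\item[(c)] every $Y\in\cY_j$ with $Y(x_0)\in G_j(x_0)$ is a section of $G_j$.
\end{enumerate}
\end{prop}

\begin{proof}
Necessity follows from \eqref{eq:lin}. We prove sufficiency by induction on $n$. By (b) and (c) with $j=0$, a basis of $\cY$ consists of commuting, pointwise independent fields. So $\cY$ is constant in some chart $\zeta$. If $m=n$, this chart is adapted.

Let $m=0$. By (c) and the rank assumption, evaluation at $x_0$ is an isomorphism $\cY_N\to\RR^n$. The chain $0\subset\cY_0\subset\dots\subset\cY_N$ has more than $n$ inclusions, so one is an equality, and the chain is stationary from there on. Hence $[F,\cY_N]\subset\cY_N$. By (b), a basis of $\cY_N$ is a coordinate frame, and in these coordinates $\partial F$ is constant.

Let $0<m<n$. Take coordinates $(x',y)$ centered at $x_0$ with $G=\spn\partial_y$. We regard fields on the $x'$-space as fields on $U$ that do not depend on $y$. For $j\le N-1$ the involutive distribution $G_{j+1}\supset G$ is the preimage of an involutive distribution $G'_j$ of constant rank on the $x'$-space. Write $F\equiv\phi(x',y)\partial_{x'}\pmod G$. The columns of $\partial\phi/\partial y$ span $G':=G_1'$ at every point. Therefore the field $F'=\phi(x',0)\partial_{x'}$ satisfies
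\[
Z:=F-F'\in G_2 .
\]
By (b), the fields of $\cY_1$ project to the $x'$-space. Let $\cY'$ be the space of their projections.

For $1\le j\le N-1$, conditions (a) and (b) give $[Z,G_{j+1}]\subset G_{j+1}$ and $[Z,\cY_j]\subset G_{j+1}$. The first inclusion shows that the $G'_j$ are the distributions built from $(F',G')$. Further, if $Y\in\cY_j$, $Y'\in\cY'_{j-1}$ and $Y-Y'\in G_j$, then
\[
[F,Y]-[F',Y']=[Z,Y]+[F',Y-Y']\in G_{j+1}.
\]
Thus $\cY'_j$ and $\cY_{j+1}$ agree modulo sections of $G_{j+1}$ for $0\le j\le N-1$. It follows that $(F',G',\cY')$ satisfies all the hypotheses with $N-1\ge n-m$ in place of $N$.

By induction there is a chart $z'$ adapted to $(F',G')$ in which $\cY'$ is constant. Let the columns of $B'$ be a constant basis of $G'$. Then
\[
Fz'=A'z'+c'+B'p
\]
for a smooth map $p$ on $U$, and $\partial p/\partial y$ is surjective. For $Y\in\cY$ both $Yz'$ and $[F,Y]z'$ are constant. So $YFz'=FYz'-[F,Y]z'$ is constant, and hence so is $Yp$. Complete the independent functions $(z',p)$ to a chart by components of $\zeta$. In this chart $\cY$ and $G=\ker dz'$ are constant, and $F$ is affine modulo $G$.
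\end{proof}

\section{Transformations of It\^o Dynamical Systems}

\subsection{The Correcting Terms}

The corrected drift used in \cite{S} is the vector field
\[
f_S=L-\tfrac12\sum_l\sigma_l^2=f-\tfrac12\sum_l(\partial\sigma_l)\sigma_l .
\]
It does not detect linearity in law.

\begin{example}\label{ex:rot}
On $\RR^3$ let $f=(x_2,x_3,0)$, $g=\partial_3$, and
\[
\sigma_1=(\cos\psi,\sin\psi,0),\qquad \sigma_2=(-\sin\psi,\cos\psi,0),\qquad \psi=2x_2x_3^2 .
\]
Then $a=\operatorname{diag}(1,1,0)$, so the system is already linear in law. But $f_S=(x_2+x_3^2,x_3,0)$, and $\spn\{g,[f_S,g]\}$ is not involutive. Even the deterministic system $(f_S,g)$ is not linearizable.
\end{example}

Suppose that $D$ has constant rank $r$ and is involutive. The tensor $a$ defines a Euclidean metric on $D$, whose orthonormal frames are the frames $e_1,\dots,e_r$ with $a=\sum e_l\otimes e_l$. Let $\Delta$ be the Laplace--Beltrami operator along the leaves of $D$. In any orthonormal frame,
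\[
\Delta=\sum_le_l^2-\sum_{l,p}\langle[e_p,e_l],e_l\rangle\,e_p .
\]
Then
\[
f_\Delta:=L-\tfrac12\Delta
\]
is a vector field that depends only on $L$.

\begin{lemma}\label{le:corr}
A chart, combined with a suitable feedback, makes $\tilde f$ affine and $\tilde g,\tilde\sigma$ constant if and only if it is adapted to $(f_S,G)$ and all $\sigma_l$ are constant in it. It makes $\tilde f$ affine and $\tilde g,\tilde\sigma\tilde\sigma^T$ constant if and only if $a$ is constant in it and it is adapted to $(f_\Delta,G)$.
\end{lemma}

\begin{proof}
By \eqref{eq:ito}, a feedback giving $\tilde f=Az+c$ and constant $\tilde g$ exists exactly when $G$ is constant and $Lz\equiv Az+c\pmod G$. If the $\sigma_l$ are constant, then $f_Sz=Lz$. If $a$ is constant, then $D$ has a constant orthonormal frame, so $\Delta z=0$ and $f_\Delta z=Lz$.
\end{proof}

For the rest of this section $D$ has constant rank and is involutive, $F=f_\Delta$, and $\varphi_t$ is the flow of $F$.

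\subsection{Compatible Connections}\label{ss:alg}

A linearizing chart carries a flat connection that preserves $a$ and $G$. We now determine the values such a connection can have.

The value at $x$ of a torsion-free connection $\nabla_XY=(\partial Y)X+\Gamma(X,Y)$ is given by a symmetric bilinear map $\Gamma$. These values form an affine bundle over $U$. The flow $\varphi_t$ acts on this bundle by push-forward. The generator $\hat F$ of the action is
\begin{equation}\label{eq:lift}
\dot x=F,\qquad \dot\Gamma=\partial F\cdot\Gamma-\partial^2F,
\end{equation}
where
\[
(A\cdot\Gamma)(X,Y)=A\Gamma(X,Y)-\Gamma(AX,Y)-\Gamma(X,AY).
\]
Let $\cG$ be the bundle of symmetric bilinear maps with values in $G$, regarded as vertical tangent vectors. Define
\begin{align*}
\cK_0&=\{(x,\Gamma):\ \nabla_Xa=0\text{ and }\nabla_Xg_l\in G\text{ at }x\text{, for all }X,l\},\\
\cK_{i+1}&=\{p\in\cK_i:\ \hat F(p)\in T_p\cK_i+\cG\}.
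\end{align*}
Each step is linear algebra. If $\cK_i$ is given by independent equations $\Lambda(x)\Gamma=\ell(x)$, then $\cK_{i+1}$ is obtained by adding the conditions
\begin{equation}\label{eq:step}
\hat F(\Lambda\Gamma-\ell)\in\Lambda\cG ,
\end{equation}
which are again affine in $\Gamma$.

\begin{defn}
The elimination is \textbf{regular} if, at each step, the equations of $\cK_i$ are consistent and of constant rank near $x_0$, and $\Lambda|_\cG$ has constant rank.
\end{defn}

A regular elimination becomes stationary after at most $n^2(n+1)/2$ steps, since this is the number of Christoffel symbols. Denote the limit by $\cK$, and its bundle of directions by $\cC$. The smooth sections of $\cK$ are called \textbf{compatible connections}. Each induces a metric connection on $D$. The remaining freedom in the induced connection is the space of \textbf{residual rotations}
\[
\cR(x)=\{\omega_C:\ C\in\cC(x)\}\subset T_x^*U\otimes\so(D(x)),\qquad \omega_C(X)=C(X,\cdot)|_D .
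\]

\subsection{Invariants}

By \textbf{linear data} we mean a vector space $V$, an operator $\delta=d/dt-A(t)$ on curves in $V$, and smooth families of subspaces $G(t),D(t)$ with a Euclidean metric on $D(t)$, all given for $t$ near $0$. A curve $\xi$ is a \textbf{trajectory} if $\delta\xi\in G$. Let $G_j$ be spanned by the vectors $(\delta^ib)(0)$ with $i<j$ and $b(t)\in G(t)$. Let $H_j$ be spanned by $G_j$ and the vectors $(\delta^ie)(0)$ with $i\le j$ and $e(t)\in D(t)$.

A \textbf{morphism} between linear data is a smooth family of linear maps $P(t)$ such that $PG\subset G$ and the zero order operator $\delta P-P\delta$ has values in $G$. It is an \textbf{isomorphism} if it is invertible, maps $G$ onto $G$, and maps $D$ isometrically onto $D$. From $\delta^iP-P\delta^i=\sum_{p<i}\delta^p(\delta P-P\delta)\delta^{i-1-p}$ we get, for every curve $\eta$,
\begin{equation}\label{eq:mor}
\delta^i(P\eta)(0)\equiv P(0)(\delta^i\eta)(0)\pmod{G_i}.
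\end{equation}
So $P(0)$ maps $G_j$ into $G_j$. If $PD\subset D$, it also maps $H_j$ into $H_j$.

A \textbf{quadratic symmetry} is a smooth germ $C(t)$ of symmetric bilinear maps $V\times V\to V$ such that, for all $X,Y\in V$,
\begin{equation}\label{eq:quad}
C(X,G)\subset G,\qquad C(X,\cdot)|_D\in\so(D),\qquad (\dot C-A\cdot C)(X,Y)\in G .
\end{equation}
Equivalently, for every trajectory $\xi$ the family $C(\xi,\cdot)$ is a morphism that restricts to a skew map of $D$. The second description shows that isomorphisms preserve quadratic symmetries.

The \textbf{variational data} at $x\in U$ are $A(t)=\partial F(\varphi_tx)$, $G(\varphi_tx)$ and $D(\varphi_tx)$. For a vector field $Y$ we have $\delta\bigl(Y(\varphi_tx)\bigr)=[F,Y](\varphi_tx)$. Hence their spaces $G_j,H_j$ are those of Section~2 at $x$, for any $\cY$ that spans $D$.

We denote pull-back by $\varphi_t$ with a superscript $t$. It identifies the variational data with $V=T_xU$, $\delta=d/dt$, $G^t(x)$, $D^t(x)$.

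\begin{lemma}\label{le:inv}
Suppose that the elimination is regular, and let $\nabla$ be a compatible connection.
\begin{enumerate}
\item[(i)] $\cC(x)$ is the space of values $C(0)$ of quadratic symmetries of the variational data at $x$.
\item[(ii)] The variational data at each $x$ are isomorphic to time-invariant data.
\item[(iii)] There is a smooth family of connections $\nabla^t$, with $\nabla^0=\nabla$, such that $\nabla^t$ is the pull-back by $\varphi_t$ of a compatible connection and the tensor $\partial_t\nabla^t$ has values in $G^t$.
\item[(iv)] $G_j$, $H_j$ and $\cR$ are smooth subbundles, parallel for $\nabla$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a curve $p(t)$ in $\cK_0$ admissible if $\dot p-\hat F(p)\in\cG$. An admissible curve in $\cK_i$ lies in $\cK_{i+1}$, so all admissible curves lie in $\cK$. Conversely, let $\Lambda\Gamma=\ell$ define $\cK$. By \eqref{eq:step} and the constant rank of $\Lambda|_\cG$, the equation $\Lambda\kappa=-\hat F(\Lambda\Gamma-\ell)$ has a smooth solution $\kappa\in\cG$ on $\cK$. The field $\hat F+\kappa$ is tangent to $\cK$, and its integral curves are admissible.

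(i) We have shown that $\cK(x)$ is the set of initial values of admissible curves over $\varphi_tx$. By \eqref{eq:lift}, these curves form an affine space whose directions are the solutions of \eqref{eq:quad}.

(ii) Take an admissible curve $\Gamma(t)$ over $\varphi_tx$. Put $J=\Gamma(F,\cdot)$ and $\tilde A=\partial F+J$, so that $\delta=(d/dt+J)-\tilde A$. Since $\Gamma(t)\in\cK_0$, the covariant derivative $d/dt+J$ preserves $a$ and $G$. Direct differentiation gives
\[
\frac{d\tilde A}{dt}+[J,\tilde A]=\bigl(\dot\Gamma-\partial F\cdot\Gamma+\partial^2F\bigr)(F,\cdot),
\]
which has values in $G$. In a frame parallel for $d/dt+J$, therefore, $a$ and $G$ are constant and $\tilde A(t)-\tilde A(0)$ has values in $G$. The identity is then an isomorphism onto the data with constant matrix $\tilde A(0)$.

(iii) The flow of $\hat F+\kappa$ covers $\varphi_t$, so it carries $\nabla$ to sections $p_t$ of $\cK$. Put $\nabla^t=\varphi_t^*p_t$. Then $\partial_t\nabla^t$ is the pull-back of $\kappa(p_t)$.

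(iv) Let $\gamma\colon[0,1]\to U$ join $x$ to $y$. Let $P^t_{s,s'}$ be the $\nabla^t$-parallel transport from $\gamma(s)$ to $\gamma(s')$, and put $P(t)=P^t_{0,1}$. The transport preserves $a^t$ and $G^t$. By variation of constants,
\[
\dot P(t)=-\int_0^1P^t_{s,1}\,(\partial_t\nabla^t)\bigl(\gamma'(s),P^t_{0,s}\,\cdot\,\bigr)\,ds ,
\]
which has values in $G^t(y)$. So $P$ is an isomorphism between the variational data at $x$ and at $y$. By \eqref{eq:mor} and (i), the $\nabla$-parallel transport $P(0)$ preserves $G_j$, $H_j$ and $\cR$. Since $\gamma$ is arbitrary, (iv) follows.
\end{proof}

\subsection{Residual Rotations}\label{ss:res}

Let $\cR$ be a subspace of $V^*\otimes\so(D)$. Let $\fa$ be the associative algebra generated by the maps $\omega(X)$ with $\omega\in\cR$ and $X\in V$. It need not contain the identity of $D$. It is closed under transposition, hence semisimple. Thus it is a direct sum of simple ideals $\fa_\nu$, whose units $\pi_\nu$ are orthogonal projections. Put
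\begin{align*}
V_\nu&=\{X\in V:\ \pi_\nu\omega(X)=0\text{ for all }\omega\in\cR\},\\
\cR^+&=\{\omega\in V^*\otimes(\fa\cap\so(D)):\ \pi_\nu\omega(V_\nu)=0\text{ for all }\nu\}.
\end{align*}
Clearly $\cR\subset\cR^+$. The next lemma will show that rotating a frame of $D$ at a rate in $\cR^+$ does not affect the conditions of Proposition~\ref{pr:det}.

Given linear data, put $W_j=H_j/G_j$. We say that a germ $\Phi(t)\in\operatorname{End}D(t)$ \textbf{acts on $W_j$} if there is a linear map $\hat\Phi\colon W_j\to W_j$ with
\[
\hat\Phi\bigl[(\delta^ie)(0)\bigr]=\bigl[\delta^i(\Phi e)(0)\bigr]\qquad\text{for all }i\le j\text{ and all curves }e(t)\in D(t).
\]
Such germs form an algebra, and $\Phi\mapsto\hat\Phi$ is a homomorphism. Germs that are $O(t^{j+1})$ act by zero. By \eqref{eq:mor}, the notion is invariant under isomorphisms.

\begin{lemma}\label{le:key}
Consider time-invariant linear data with $H_n=V$, and let $\cR$ consist of the forms $\omega_{C(0)}$, where $C$ runs over the quadratic symmetries. Let $\omega(t)$ be any smooth curve in $\cR^+$ and let $\xi$ be a trajectory. Then, for every $j$, the germ $\omega(t)(\xi(t))$ acts on $W_j$, and it acts by zero if $\xi(0)\in H_j$.
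\end{lemma}

\begin{proof}
For a quadratic symmetry $C$ write $\omega_C(t)=\omega_{C(t)}$. By time invariance this curve lies in $\cR$, and hence so do its derivatives. The germ $\omega_C(\xi)$ is the restriction of the morphism $C(\xi,\cdot)$. By \eqref{eq:mor} it acts on $W_j$ through the map induced by $C(0)(\xi(0),\cdot)$.

We shall twice use the classical fact that a trilinear form vanishes if it is symmetric in its first two arguments and skew in its last two.

\emph{Step 1: every smooth curve in $\fa$ acts on $W_j$.}
Let $\cN$ be the algebra generated by all germs $\omega_C(\xi)$. Its elements are curves in $\fa$ that act on $W_j$, and evaluation at $0$ maps $\cN$ onto $\fa$. Hence
\[
\fid=\{\dot\Phi(0):\ \Phi\in\cN,\ \Phi(0)=0\}
\]
is a two-sided ideal of $\fa$. By semisimplicity it has a unit. Choose $E\in\cN$ such that $E(0)$ is this unit. If $\Phi\in\cN$ and $\Phi(0)\in\fid$, then $\Phi-E\Phi$ vanishes at $0$, so $\dot\Phi(0)-\dot E(0)\Phi(0)-E(0)\dot\Phi(0)\in\fid$. This proves
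\begin{equation}\label{eq:ideal}
\Phi\in\cN,\quad\Phi(0)\in\fid\quad\Longrightarrow\quad\dot\Phi(0)\in\fid .
\end{equation}

Let $V'=\{X:\omega(X)\in\fid\text{ for all }\omega\in\cR\}$. The classical fact, applied to $\langle C(0)(X,Y),Z\rangle$ on $D$, shows that $\omega(D)=0$ for $\omega\in\cR$. So $D\subset V'$. Given $X\in V'$ and $b\in G$, take a trajectory with $\xi(0)=X$ and $\dot\xi(0)=AX+b$. Then \eqref{eq:ideal} gives
\[
\dot\omega_C(0)(X)+\omega_C(0)(AX+b)\in\fid .
\]
The first term lies in $\fid$, because $\dot\omega_C(0)\in\cR$. Hence $AX+b\in V'$. Thus $V'$ contains $D$ and $G$ and is $A$-invariant. Since $H_n=V$, we get $V'=V$, that is, $\fid=\fa$.

So $\cN$ contains a germ $t\,1_\fa+O(t^2)$. Taking products, it contains a germ $t^p\Phi_0+O(t^{p+1})$ for every $p\ge0$ and $\Phi_0\in\fa$. Every smooth curve in $\fa$ therefore agrees with an element of $\cN$ up to $O(t^{j+1})$, and Step 1 follows.

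\emph{Step 2: $\omega_C(\xi)$ acts by zero if $\xi(0)\in H_j$.}
By Step 1, $W_j$ is a module over $\fa[t]$. We construct on it a nondegenerate symmetric form for which curves of skew elements of $\fa$ act by skew maps.

The idempotent $1_\fa$ splits $W_j$ into two submodules. On the one that it annihilates, take any inner product. On the other, $t\,1_\fa$ acts as a nilpotent endomorphism $\tau$ of a semisimple $\fa$-module. Choose $\fa$-invariant complements $E_\mu$ of $\ker\tau^{\mu-1}+\tau\ker\tau^{\mu+1}$ in $\ker\tau^\mu$. As in the construction of the Jordan form, this submodule is
\[
\bigoplus_\mu E_\mu\otimes\RR[t]/(t^\mu).
\]
Every simple $\fa$-module occurs in the faithful module $D$. So $E_\mu$ has an inner product for which transposition in $\fa$ is the adjoint. On the $\mu$-th summand, pair $\eta(t)$ and $\eta'(t)$ by taking the coefficient of $t^{\mu-1}$ in $\langle\eta(t),\eta'(t)\rangle$. The orthogonal sum of these forms has the required properties.

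Each map $C(0)(X,\cdot)$ preserves $G_j$ and $H_j$, and $C(0)$ is symmetric. So $C(0)$ induces a symmetric bilinear map $W_j\times W_j\to W_j$. With the first argument fixed, this map is the action of a germ $\omega_C(\xi)$, and is therefore skew. By the classical fact it vanishes.

\emph{Step 3: passage to $\cR^+$.}
The polynomials that act by zero form a two-sided ideal of $\fa[t]$ containing $t^{j+1}\fa[t]$. As the $\fa_\nu$ are simple, this ideal is $\bigoplus_\nu t^{\mu_\nu}\fa_\nu[t]$ for some integers $\mu_\nu\ge0$.

Let $\xi(0)\in H_j$. By Step 2, $\pi_\nu\omega_C(\xi)=O(t^{\mu_\nu})$ for every $C$. We claim that $\xi^{(p)}(0)\in V_\nu$ for $p<\mu_\nu$. Indeed,
\[
0=\sum_{q=0}^p\binom pq\,\pi_\nu\,\omega_C^{(q)}(0)\bigl(\xi^{(p-q)}(0)\bigr).
\]
The terms with $q\ge1$ vanish by induction on $p$, since $\omega_C^{(q)}(0)\in\cR$. As $\omega_C(0)$ is an arbitrary element of $\cR$, the claim follows. For any curve $\omega$ in $\cR^+$ we now get $\pi_\nu\omega(\xi)=O(t^{\mu_\nu})$ for all $\nu$. So $\omega(\xi)$ acts by zero.
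\end{proof}

\section{Stochastic Case}

\subsection{It\^o $g\sigma$-linearization}

\begin{theo}\label{th:path}
Put $F=f_S$ and $\cY=\spn_\RR\{\sigma_1,\dots,\sigma_k\}$. The It\^o system $\Theta$ is $g\sigma$-linearizable at $x_0$ if and only if $H_n(x_0)=\RR^n$ and conditions (a), (b), (c) of Proposition~\ref{pr:det} hold for $0\le j\le n$.
\end{theo}

\begin{proof}
In an adapted chart with constant $\sigma=S$, formula \eqref{eq:lin} shows that $H_n(x_0)=\RR^n$ is Kalman's condition for $(A,[B\ S])$. Now apply Lemma~\ref{le:corr} and Proposition~\ref{pr:det}.
\end{proof}

For a Stratonovich system the same criterion holds with $F=f$.

\subsection{It\^o $g\sigma$-linearization in Law}

Let $T^*U\wedge\cR$ denote the pointwise span of the $\so(D)$-valued two-forms $\eta\wedge\omega$, where $\eta$ is a covector and $\omega\in\cR$.

\begin{theo}\label{th:law}
The It\^o system $\Theta$ is $g\sigma$-linearizable in law at $x_0$ if and only if the following conditions hold near $x_0$.
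\begin{enumerate}
\item[(L1)] $D$ has constant rank and is involutive.
\item[(L2)] $H_n(x_0)=\RR^n$, where $F=f_\Delta$ and $\cY=\spn_\RR\{\sigma_1,\dots,\sigma_k\}$.
\item[(L3)] The elimination of Section~\ref{ss:alg} is regular.
\item[(L4)] For some compatible connection, the curvature $\Omega$ of the induced connection on $D$ lies in $T^*U\wedge\cR$.
\end{enumerate}
Under (L1) and (L3), condition (L4) holds for one compatible connection if and only if it holds for all of them.
\end{theo}

\begin{proof}[Proof (independence of the connection)]
Let $\nabla$ and $\nabla+C$ be compatible. Then so is $\nabla'=\nabla+\frac12C$. The curvatures of $\nabla+C$ and $\nabla$ on $D$ differ by
\[
(X,Y)\mapsto(\nabla'_X\omega_C)(Y)-(\nabla'_Y\omega_C)(X).
\]
This lies in $T^*U\wedge\cR$, because $\cR$ is parallel for $\nabla'$ by Lemma~\ref{le:inv}(iv).
\end{proof}

\begin{proof}[Proof (sufficiency)]
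Fix a compatible connection $\nabla$. We construct an orthonormal frame of $D$ to which Proposition~\ref{pr:det} applies.

\emph{The frame.}
Apply the definitions of Section~\ref{ss:res} to $\cR(x)$ at each point. Parallel transport preserves $\cR$ and the metric of $D$. So it preserves $\fa$ and permutes the finitely many projections $\pi_\nu$. On a ball all loops are contractible, so the $\pi_\nu$ extend to parallel fields. Consequently $D_\nu=\pi_\nu D$, $\fa_\nu$ and $V_\nu$ are parallel bundles. Each $V_\nu$ is involutive, since $\nabla$ has no torsion.

By (L4), $\Omega$ has values in $\fa$. The orthogonal complement of $\bigoplus D_\nu$ in $D$ is therefore flat, and we choose a parallel orthonormal frame in it. Also by (L4), the curvature of $D_\nu$ has values in $\fa_\nu$ and vanishes on $V_\nu\times V_\nu$. Take coordinates $(y,y')$ centered at $x_0$ with $V_\nu=\spn\partial_y$. Transport an orthonormal basis of $D_\nu(x_0)$ along the broken lines
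\[
(0,0)\to(0,y')\to(y,y').
\]
The resulting frame is parallel along $V_\nu$, because $D_\nu$ is flat over each leaf. For a one-parameter family $\gamma_\epsilon(s)$, $0\le s\le1$, of these lines, a transported vector $e$ satisfies $\nabla_s\nabla_\epsilon e=\Omega(\partial_s\gamma,\partial_\epsilon\gamma)e$. Hence at the endpoint
\[
\nabla_\epsilon e=\Bigl(\int_0^1P_{s,1}\,\Omega(\partial_s\gamma,\partial_\epsilon\gamma)\,P_{s,1}^{-1}\,ds\Bigr)e ,
\]
where $P_{s,1}$ is parallel transport. On $D_\nu$ the integral is a skew element of $\fa_\nu$. Joining the frames of all summands, we obtain an orthonormal frame $e_1,\dots,e_r$ of $D$ with
\begin{equation}\label{eq:frame}
\nabla_Xe_l=\omega(X)e_l\quad(1\le l\le r),\qquad\omega\in\cR^+ .
\end{equation}

\emph{Derivatives of the brackets.}
From now on let $\cY=\spn_\RR\{e_1,\dots,e_r\}$. This does not change $H_j$. We claim that for $Y\in\cY_j$ and $X\in T_xU$,
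\begin{equation}\label{eq:claim}
\nabla_XY\in G_j(x)\qquad\text{whenever }X\in H_j(x)\text{ or }Y(x)\in G_j(x).
\end{equation}
Since $\cR\subset\cR^+$, a relation of the form \eqref{eq:frame} holds for every compatible connection. For the family of Lemma~\ref{le:inv}(iii), pulling back gives at $x$
\begin{equation}\label{eq:pull}
\nabla^t_Xe^t_l=\Phi(t)e_l^t,\qquad\Phi(t)=\omega(t)(X),
\end{equation}
where $\omega(t)$ lies in the pull-back of $\cR^+(\varphi_tx)$.

The constant curve $X$ is a trajectory of the pulled-back variational data. By Lemma~\ref{le:inv}(ii), these data are isomorphic to time-invariant ones, and $H_n=V$ by (L2). By Lemma~\ref{le:inv}(i), applied at the points $\varphi_tx$, the isomorphism carries each $\cR(\varphi_tx)$ onto the fixed space $\cR$ of Lemma~\ref{le:key}. It therefore carries $\omega(t)$ to a curve in $\cR^+$. By that lemma, $\Phi$ acts on $W_j(x)$, and $\hat\Phi=0$ if $X\in H_j(x)$.

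Differentiate \eqref{eq:pull} $i\le j$ times at $t=0$, using $\partial_t^ie_l^t|_{t=0}=\ad_F^ie_l$. Since $\partial_t\nabla^t$ has values in $G^t$, the tensor $\partial_t^p\nabla^t|_{t=0}$ has values in $G_p\subset G_j$ for $1\le p\le j$. So the left side becomes $\nabla_X\ad_F^ie_l$ modulo $G_j(x)$. The class of the right side is $\hat\Phi[\ad_F^ie_l(x)]$. By linearity,
\[
[\nabla_XY]=\hat\Phi[Y(x)]\qquad(Y\in\cY_j),
\]
which proves \eqref{eq:claim}.

\emph{Conditions (a), (b), (c).}
The distribution $G_j$ is parallel for a torsion-free connection, which gives (a). Condition (b) follows from $[X,Y]=\nabla_XY-\nabla_YX$, the parallelism of $G_j$, and \eqref{eq:claim}.

For (c), put $\mathcal Z(x)=\{Y\in\cY_j:Y(x)\in G_j(x)\}$. Since $G_j$ and $H_j$ have constant rank, $\mathcal Z$ is a smooth subbundle of $U\times\cY_j$. Let $Y_s$ be a basis of $\cY_j$, and let $\sum c_s(x)Y_s$ be a section of $\mathcal Z$. As a vector field it is a section of $G_j$, so
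\[
\sum_s(Xc_s)\,Y_s(x)+\sum_sc_s(x)\,\nabla_XY_s\in G_j(x).
\]
The second sum lies in $G_j(x)$ by \eqref{eq:claim}. Thus derivatives of sections of $\mathcal Z$ are sections of $\mathcal Z$. It follows that $\mathcal Z(x)$ does not depend on $x$, which gives (c).

Proposition~\ref{pr:det} now provides a chart adapted to $(f_\Delta,G)$ in which all $e_l$ are constant. Then $a=\sum e_l\otimes e_l$ is constant, and Lemma~\ref{le:corr} supplies the feedback. Controllability follows from (L2) and \eqref{eq:lin}.
\end{proof}

\begin{proof}[Proof (necessity)]
In a linearizing chart $a$ and $G$ are constant, which gives (L1). By Lemma~\ref{le:corr}, $F=Az+c+b(z)$ with $b(z)\in G$. Condition (L2) follows from \eqref{eq:lin}, applied to a constant frame of $D$.

We have $\cK_0=U\times\cC_0$ for a fixed vector space $\cC_0$, whose elements satisfy $\Gamma(\cdot,G)\subset G$. For these elements $\partial b\cdot\Gamma-\partial^2b\in\cG$. By \eqref{eq:lift} and induction, $\cK_i=U\times\cC_i$ with
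\[
\cC_{i+1}=\{\Gamma\in\cC_i:\ A\cdot\Gamma\in\cC_i+\cG\}.
\]
This gives (L3). The connection $\Gamma=0$ is compatible and flat, which gives (L4).
\end{proof}

\begin{rem}\label{rem:norm}
In both theorems, \eqref{eq:lin} shows that $(A,B)$ itself is controllable exactly when $G_n(x_0)=\RR^n$. One can take $c=0$ exactly when $F(x_0)\in G(x_0)$. If $F(x_0)=0$, this choice has $\alpha(x_0)=0$, which is the normalization of \cite{S}.
\end{rem}

\begin{rem}
A compatible connection of a linearizable system need not be flat on $D$. For $G=\RR^3$ and $a=\operatorname{diag}(1,1,0)$ we have $\cK=\cK_0$ and $\cR=dx_3\otimes\so(2)$. The connection form $x_1\,dx_3\otimes J$, with $0\ne J\in\so(2)$, has nonzero curvature. This is the reason for the space $T^*U\wedge\cR$ in (L4).
\end{rem}

\begin{rem}
For $m=0$, Theorem~\ref{th:law} characterizes the diffusion operators that are, in some chart, Ornstein--Uhlenbeck operators with affine drift satisfying Kalman's condition. For $G=D=TU$ it is Riemann's flatness theorem.
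\end{rem}

\subsection{It\^o $g$-linearization}

Geometric criteria for It\^o $g$-linearization are asked for in \cite[Section 6.2]{S}. For smooth systems with several inputs, identities and rank conditions on the derivatives of the coefficients cannot provide one, even if there are infinitely many of them.

\begin{prop}\label{pr:lewy}
There is a smooth It\^o system with $14$ inputs on a neighborhood $U$ of $0\in\RR^{26}$, with $f(0)=0$, that is not $g$-linearizable at $0$ and has the following property. For every finite subset of $U$, some system that is $g$-linearizable on all of $U$ has the same Taylor series at the points of this subset.
\end{prop}

\begin{proof}
Let $Z=-\partial_{q_1}-i\partial_{q_2}+2i(q_1+iq_2)\partial_{q_3}$. Lewy \cite{L} constructed a smooth complex function $h$ on $\RR^3$ such that $Z\phi=h$ has no smooth solution on any open set.

Write $x=(\tau,\xi_1,\xi_2,q)\in\RR^6$. Let $Q_1,Q_2$ be the real and imaginary parts of
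\[
Z(\partial_{\xi_1}+i\partial_{\xi_2})-h(q)\partial_\tau ,
\]
and let $Q_3,\dots,Q_8$ be the operators $\partial_\tau\partial_{x_j}$. Take the state $(x,p,p',y)\in\RR^6\times\RR^6\times\RR^6\times\RR^8$, the control fields $\partial_{p'},\partial_y$, and
\[
L=p\cdot\partial_x+p'\cdot\partial_p+\sum_j\partial_{x_j}^2+\sum_ly_l^2Q_l .
\]
Near $0$ the second order part is positive definite in $x$ and does not involve $h$. Its square root gives a smooth $\sigma$.

Suppose that $z$ is a $g$-linearizing chart. Let $\lambda$ be the linear function of $z$ with $d\lambda(0)=d\tau$. Since $G$ is constant in this chart, an affine function of $z$ that is annihilated by $G$ at $0$ is annihilated by $G$ everywhere. So $\lambda=\lambda(x,p)$, and $L\lambda$ is affine in $z$ by \eqref{eq:ito}. The derivatives
\[
\partial_{p'}L\lambda=\partial_p\lambda,\qquad\partial_{y_l}L\lambda=2y_lQ_l\lambda
\]
vanish at $0$, and hence everywhere. Thus $\lambda=\lambda(x)$ and all $Q_l\lambda=0$. In particular $\partial_\tau\lambda=1$. The function $\phi=(\partial_{\xi_1}+i\partial_{\xi_2})\lambda|_{\tau=0,\,\xi=0}$ then solves $Z\phi=h$, a contradiction.

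On the other hand, $Z\phi=h$ has a formal power series solution at every point, because it can be solved for $\partial_{q_1}\phi$. By Borel's lemma there is a smooth $\phi$ such that $Z\phi$ and $h$ have the same Taylor series at finitely many given points. Replace $h$ by $Z\phi$ in the construction. Then
\[
\lambda=(\tau+\xi_1\operatorname{Re}\phi+\xi_2\operatorname{Im}\phi,\ \xi_1,\ \xi_2,\ q)
\]
is a diffeomorphism of $\RR^6$ whose components are annihilated by all $Q_l$. So $L\lambda-(\partial\lambda)p$ depends only on $x$, and $L^2\lambda-(\partial\lambda)p'$ depends only on $(x,p,y)$. Therefore $(\lambda,L\lambda,L^2\lambda,y)$ is a chart on all of $U$. In this chart a feedback turns the drift and the control fields into chains of integrators.
\end{proof}

\section{Example---Spatial Crane}

Consider first a fully actuated mechanical system
\begin{equation}\label{eq:mech}
dq=p\,dt,\qquad dp=\bigl(\phi(q,p)+b(q)u\bigr)\,dt+s(q)\,dw,\qquad q,p\in\RR^d,
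\end{equation}
with invertible matrices $b$ and $s$. A feedback gives $f=p\cdot\partial_q$ and $g=\partial_p$, so the system is $g$-linearizable. After this feedback $D=G$ and $f_S=f_\Delta=f$. We have $G_2=TU$ and $[f,\sigma_l]\equiv-s_l\cdot\partial_q\pmod G$. By Theorem~\ref{th:path}, the system is $g\sigma$-linearizable exactly when the columns of $s$ commute as vector fields in $q$.

We now apply Theorem~\ref{th:law}. Conditions (L1) and (L2) are clear. Let $\gamma^k_{ij}$ be the Christoffel symbols of the metric $(ss^T)^{-1}$ on the $q$-space. Use plain indices for $q$ and barred indices for $p$. The elimination runs as follows.
\begin{itemize}
\item The equations of $\cK_0$ say that $\Gamma^k_{i\bar j}=\Gamma^k_{\bar i\bar j}=\Gamma^{\bar k}_{\bar i\bar j}=0$, and that the $\Gamma^{\bar k}_{i\bar j}$ are the coefficients of a connection preserving this metric.
\item The first step adds $\Gamma^k_{ij}=\Gamma^{\bar k}_{i\bar j}$. The left side is symmetric in $i,j$, so both sides equal $\gamma^k_{ij}$.
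\item The second step adds $\Gamma^{\bar k}_{ij}=p\cdot\partial_q\gamma^k_{ij}$, and the third adds nothing.
\end{itemize}
So the elimination is regular, $\cR=0$, and $\Omega$ is the Riemann tensor of $(ss^T)^{-1}$. Thus \emph{the system \eqref{eq:mech} is $g\sigma$-linearizable in law if and only if the metric $(ss^T)^{-1}$ is flat.} For instance, the columns $\partial_r$ and $r^{-1}\partial_\psi$, in polar coordinates, pass this test and fail that of Theorem~\ref{th:path}.

The example of \cite{S} is the angular motion of a crane load that swings in a vertical plane under a random horizontal wind. Let the load swing in space instead, on a rope of unit length. Let $q\in\RR^2$, $|q|<1$, be its horizontal displacement from the trolley. Take the horizontal acceleration of the trolley as the input, and let the wind force be isotropic white noise of unit intensity.

A horizontal force $W$ per unit mass contributes $(I-qq^T)W$ to $\ddot q$, since the rope takes up the component along itself. So the model has the form \eqref{eq:mech} with $s=-b=I-qq^T$. In polar coordinates, with $r=\tanh\varrho$, the metric is
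\[
\frac{dr^2}{(1-r^2)^2}+r^2d\psi^2=d\varrho^2+\tanh^2\!\varrho\;d\psi^2 .
\]
In the planar case only $d\varrho^2$ remains. If $x_1$ is the rope angle, then $r=\sin x_1$ and $\varrho=\int\sec x_1\,dx_1$, which is the linearizing coordinate found in \cite{S}. In the spatial case the Gaussian curvature is $2(1-r^2)>0$. The spatial crane is therefore not $g\sigma$-linearizable at any point, even in law.

\section{Conclusion}

\subsection{Main Results}

The results are local and concern smooth systems whose noise does not depend on the control. In (i) and (ii) the linear target is controllable by the control and the noise together.
\begin{enumerate}
\item[(i)] It\^o $g\sigma$-linearizability is equivalent to finitely many bracket and rank conditions, for any numbers of inputs and noises (Theorem~\ref{th:path}).
\item[(ii)] Linearizability in law is a strictly weaker requirement (Example~\ref{ex:rot}). It is characterized by conditions (L1)--(L4), also for degenerate noise (Theorem~\ref{th:law}).
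\item[(iii)] For multi-input systems, It\^o $g$-linearizability is not characterized by conditions on Taylor series at finitely many points at a time (Proposition~\ref{pr:lewy}).
\end{enumerate}

\subsection{Future Research}

\begin{enumerate}
\item[(i)] Determine the exact worst-case length of the elimination.
\item[(ii)] Give global versions, and allow the control to enter the dispersion.
\item[(iii)] Decide whether $g$-linearization has a finite criterion for single-input systems or for analytic systems. Proposition~\ref{pr:lewy} covers neither case.
\end{enumerate}

\end{document}
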